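# The Exact Price of an Unknown Class-Prior in Positive-Unlabeled Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakai, Niu, and Sugiyama showed that a representation can be learned from *positive and unlabeled* (PU) data without the class-prior, by maximizing *squared-loss mutual information* (SMI). We determine how much classification accuracy any such method must give up in the worst case. The *regret* of a representation is its Bayes error minus the error of the best classifier in a given model of finite VC dimension. We prove that the smallest regret that can be guaranteed with high probability, over all such models and all distributions, is exactly $1/9$ in the large-sample limit. A closed-form criterion attains this value, whereas the worst-case regret of exact SMI maximization is $1/8$. We also find the exact constant when $k$ maps from the model may be concatenated. It behaves as $(\log 2)/(2k^2)$, while linear SMI maximization stays at $1/8$ for every $k$. The lower bounds hold for linear dimension reduction whenever the input dimension is at least $k+1$ times that of one map.

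## 1 Introduction

In many applications only one class can be labeled. A medical registry, for example, lists confirmed patients, while the rest of the population contains both healthy and undiagnosed people. Classifiers can be trained from such *positive and unlabeled* (PU) data if the class-prior is supplied (du Plessis et al., 2015; Kiryo et al., 2017).

However, PU data give only a one-sided distribution-free bound on the class-prior (Blanchard et al., 2010), and estimation is especially difficult in high dimensions. Sakai et al. (2017) therefore proposed to learn a representation first and to deal with the class-prior afterwards. They proved that the class-prior enters *squared-loss mutual information* (SMI) only as a constant factor, so that SMI can be maximized without it.

The ranking of representations by classification error does depend on the class-prior. No conflict arises if the model contains a sufficient representation, such as the density ratio itself (Jain et al., 2016). Otherwise, some accuracy may be lost irrevocably in the first stage. The goal of this paper is to compute this loss for the best possible method.

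The closest result that we know concerns classifiers. Mansouri and Ben-David (2025) showed that without the class-prior $\theta$, the best guarantee for agnostic PU classification is the factor $\max(\theta,1-\theta)/\min(\theta,1-\theta)$. Their lower bound does not carry over to representations, which leave the final decision open. Gaps between information criteria and the Bayes error have been studied in supervised feature selection (Ben-Bassat, 1978; Frénay et al., 2013). Those gaps belong to particular criteria, since a supervised learner can minimize the error directly. For known likelihoods, Varshney and Varshney (2014) showed that $k$ tests cover all priors up to an error of order $k^{-2}$, the usual order for approximating a convex function by tangents (Rote, 1992). To our knowledge, the optimal guarantee for PU representation learning was not known.

Our contributions are the following.

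- We give a closed-form criterion, free of the class-prior, that never prefers a representation whose Bayes error is worse by more than $1/9$ (Section 3).
- For every $k$, we determine the worst-case regret achievable with high probability by $k$ maps from a model of finite VC dimension. For $k=1$ it is $1/9$. The lower bound covers every learner with linear output, at every sample size, even when the class-prior is identifiable. We also obtain the exact constant when a bound $\theta\le\bar\theta\le1/2$ is known (Section 4).
- We show that linear SMI maximization has worst-case regret $1/8$, and that additional output dimensions do not reduce it when the input dimension is large enough (Section 5).

## 2 PU-SMI and Regret

In this section, we recall PU-SMI and define our performance measure.

Let $x\in\mathbb R^d$ be an input and $y\in\{\pm1\}$ its label. Let $P$ be the law of $x$ given $y=+1$, $U$ the marginal law of $x$, and $\theta:=\Pr(y=+1)\in(0,1)$. A triple $(P,U,\theta)$ defines a classification problem exactly when $\theta P\le U$. The learner receives $n_{\mathrm P}$ independent samples from $P$ and $n_{\mathrm U}$ from $U$.

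We identify a classifier with the set $S$ on which it predicts $+1$. Its error is

$$R(S)=\theta-\big(2\theta P(S)-U(S)\big).\tag{1}$$

We call $2\theta P(S)-U(S)$ the *gain* of $S$. The two constant classifiers have gains $0$ and $2\theta-1$. The *Bayes error* of a measurable map $v$ is $R(v):=\inf_T R(v^{-1}(T))$, where $T$ ranges over Borel sets.

Let $s_v$ be the density ratio between the laws of $v(x)$ under $P$ and under $U$, and let $\eta_v:=\theta s_v=\Pr(y=+1\mid v(x))$. Theorem 1 of Sakai et al. (2017) gives the first equality in

$$\mathrm{SMI}(v)=\frac{\theta}{2(1-\theta)}\,\mathbb E_U(s_v-1)^2=\frac12-\frac{Q(v)}{2\theta(1-\theta)},\qquad Q(v):=\mathbb E_U[\eta_v(1-\eta_v)].\tag{2}$$

The second follows from $\mathbb E_U\eta_v=\theta$. Note that $Q(v)$ is the least mean squared error for predicting $1\{y=+1\}$ from $v(x)$.

A *model* consists of a family $\mathcal V$ of maps $\mathbb R^d\to\mathbb R^m$ and a family $\mathcal T$ of Borel subsets of $\mathbb R^m$. Put

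$$\mathcal H:=\{v^{-1}(T):v\in\mathcal V,\ T\in\mathcal T\},\qquad R(\mathcal H):=\inf_{S\in\mathcal H}R(S).$$

The *regret* of a learned representation $\hat v$ is $R(\hat v)-R(\mathcal H)$. This is the loss that remains even if the second stage is given the true class-prior and unlimited labeled data.

## 3 A Criterion with Regret 1/9

In this section, we propose a replacement for PU-SMI.

### 3.1 The Criterion

Define

$$\varphi(a,b):=\frac{a}{\sqrt{1+9b}-1},\qquad 
\Phi(v):=\sup\Big\{\varphi\big(P(S),U(S)\big):\ S=v^{-1}(T),\ 0<U(S)\le\tfrac89\Big\},$$

where $T$ ranges over Borel sets and $\sup\emptyset=0$. Like the score $P(S)^2/U(S)$ of Lee and Liu (2003), $\varphi$ trades recall against the fraction of positive predictions and does not involve $\theta$. It has the following guarantee (see Appendix A for the proof).

**Theorem 1.** *If $\Phi(v)\ge\Phi(v')$, then $R(v)\le R(v')+1/9$ for every class-prior $\theta$ with $\theta P\le U$.*

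### 3.2 Illustration

A three-point example shows that no criterion depending only on $P$ and $U$ has a smaller constant. Let $J\in\{0,1,2\}$ have the laws

$$P=\Big(\frac12,\frac12,0\Big),\qquad U=\Big(\frac13,\frac59,\frac19\Big).$$

Every $\theta\le2/3$ is compatible with them. Eq. (1) gives the following Bayes errors.

| Representation | $\theta=4/9$ | $\theta=2/3$ |
|---|---|---|
| $1\{J=0\}$ | $3/9$ | $3/9$ |
| $1\{J\le1\}$ | $4/9$ | $2/9$ |

Either choice loses $1/9$ under one of the two class-priors.

## 4 Optimal PU Representation Learning

In this section, we turn to finite samples and allow the learner to return $\hat v=(v_1,\dots,v_k)$ with $v_i\in\mathcal V$.

The learner is told that $\theta\le\bar\theta$. We treat $\bar\theta=1$, which conveys no information, and all $\bar\theta\in(0,1/2]$. Define

$$\varepsilon_k(1):=\left[\min_{1<q<2^{1/k}}\left(\frac{2}{2-q^k}+k\,\frac{q+1}{q-1}\right)\right]^{-1},\qquad
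\varepsilon_k(\bar\theta):=\frac{\bar\theta}{(1+\sqrt2\,k)^2}\quad(\bar\theta\le\tfrac12).\tag{3}$$

For $k=1$ the minimum is attained at $q=3/2$, so $\varepsilon_1(1)=1/9$. With $x=q^k$, the second term in the minimum is $k\coth((\log x)/(2k))$. This is at least $2k^2/\log x$, and asymptotic to it for fixed $x$. Hence $k^2\varepsilon_k(1)\to(\log2)/2$.

### 4.1 Algorithm

Let $\mathcal H$ have VC dimension $D$ and satisfy the usual measurability conditions. Let $\hat P$ and $\hat U$ be the empirical measures. By the uniform law of large numbers for VC classes (Devroye and Lugosi, 2001), there is a universal constant $C$ such that, with probability at least $1-\delta$,

$$\sup_{S\in\mathcal H}\max\big\{|\hat P(S)-P(S)|,\,|\hat U(S)-U(S)|\big\}\le\Delta:=C\sqrt{D+\log(2/\delta)}\Big(\frac1{\sqrt{n_{\mathrm P}}}+\frac1{\sqrt{n_{\mathrm U}}}\Big).\tag{4}$$

**Algorithm 1.**

1. For $S\in\mathcal H$, put $a_S:=\max\{\hat P(S)-\Delta,0\}$, $b_S:=\min\{\hat U(S)+\Delta,1\}$, and $g_S(t):=2ta_S-b_S$.
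2. Let $\hat\kappa$ be the largest $t\le\bar\theta$ such that $ta_S\le b_S$ for all $S\in\mathcal H$.
3. Choose $S_1,\dots,S_k\in\mathcal H$ to minimize
$$\max_{0\le t\le\hat\kappa}\Big[\max_{S\in\mathcal H}g_S(t)-\max\{0,\,2t-1,\,g_{S_1}(t),\dots,g_{S_k}(t)\}\Big].$$
4. Return maps $v_1,\dots,v_k\in\mathcal V$ through which $S_1,\dots,S_k$ are defined.

Only finitely many pairs $(a_S,b_S)$ occur, so the extrema are attained. Step 2 is the one-sided bound of Blanchard et al. (2010), and it need not be close to $\theta$. The view of classifiers as lines in $t$ comes from ROC and cost-curve analysis (Provost and Fawcett, 2001; Drummond and Holte, 2006).

### 4.2 Convergence Analysis

The following bound is proved in Appendix B.

**Theorem 2.** *Let $\mathcal H$ have finite VC dimension, and let $\bar\theta\in(0,1/2]\cup\{1\}$. For every problem with $\theta\le\bar\theta$, with probability at least $1-\delta$, Algorithm 1 satisfies*

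$$R(\hat v)\le R(\mathcal H)+\varepsilon_k(\bar\theta)+6\Delta.$$

*For $k=1$ and $\bar\theta=1$, the same holds if Steps 2 and 3 are replaced by maximizing $\varphi(a_S,b_S)$ subject to $b_S\le8/9$, with an arbitrary choice if no $S$ qualifies.*

### 4.3 Lower Bound

Next we show that these constants cannot be lowered (see Appendix C for the proof). An *anchor point* is a point with positive mass in the positive class and no mass in the negative class. Among problems with an anchor point, $\theta$ is identifiable as the largest $t$ with $tP\le U$.

**Theorem 3.** *Let $k,m\ge1$, $d\ge(k+1)m$, $\bar\theta\in(0,1/2]\cup\{1\}$, and $\xi\in(0,1)$. Let $\mathcal V$ consist of all linear maps $\mathbb R^d\to\mathbb R^m$. There is a set $T\subset\mathbb R^m$ such that, with $\mathcal T=\{T\}$, the class $\mathcal H$ has finite VC dimension and the following holds.*

*For all $n_{\mathrm P},n_{\mathrm U}\ge1$ and every possibly randomized learner that returns a linear map $\hat W$ of rank less than $(k+1)m$, there is a problem with an anchor point and $\theta\le\bar\theta$ for which*

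$$\Pr\Big(R(\hat W)\ge R(\mathcal H)+\varepsilon_k(\bar\theta)-\xi\Big)\ge\frac1{k+1}-\xi.$$

A concatenation of $k$ maps from $\mathcal V$ has rank at most $km$. Thus $\varepsilon_k(\bar\theta)$ is exactly the smallest constant that can appear in Theorem 2, whatever algorithm is used. The rank condition covers more than concatenations. For $d=2m$, removing even one dimension can cost nearly $1/9$ against the best $m$-dimensional projection.

The model in Theorem 3 does not depend on the sample sizes, but the mass of the anchor point does. The theorem therefore excludes uniform guarantees, and not consistency for a fixed identifiable problem. If no anchor point is required, the proof applies even to learners that know $P$ and $U$.

## 5 Regret of SMI Maximization

In this section, we evaluate the criterion of Sakai et al. (2017), assuming that it is computed without sampling error. Part (i) below is a direct consequence of the inequality of Cover and Hart (1967). Our contribution is part (ii), which holds for every output dimension $m'$ (see Appendix D for the proof).

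**Theorem 4.**

*(i) If $\mathrm{SMI}(v)\ge\mathrm{SMI}(v')$, then $R(v)\le R(v')+1/8$.*

*(ii) Let $m'\ge m\ge1$, $d\ge m+m'$, $\rho\in(0,1/4]$, and $\xi>0$. There are a model of the form in Theorem 3, a problem with $\theta=2\rho(1-\rho)$, and $c>0$ with the following property. Every linear map $W:\mathbb R^d\to\mathbb R^{m'}$ whose SMI is within $c$ of the supremum over such maps satisfies*

$$R(W)\ge R(\mathcal H)+\rho(1-2\rho)-\xi.$$

Taking $\rho=1/4$ gives regret arbitrarily close to $1/8$ at $\theta=3/8$. The table compares worst-case regrets for linear maps with output dimension $km$ and $d\ge(k+1)m$.

| | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| SMI maximization | 0.125 | 0.125 | 0.125 | 0.125 |
| Optimal, nothing known about $\theta$ | 0.111 | 0.046 | 0.025 | 0.015 |
| Optimal, $\theta\le1/2$ known | 0.086 | 0.034 | 0.018 | 0.011 |

For rare positives, letting $\rho\to0$ shows that SMI maximization can lose about $\bar\theta/2$. With $k=1$ and $\bar\theta$ known, the optimum is $(3-2\sqrt2)\bar\theta\approx0.17\,\bar\theta$.

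## 6 Conclusions

We determined the worst-case cost in Bayes error of fixing a representation before the class-prior is known. At equal output dimension, the guarantee of SMI maximization can be improved from $1/8$ to $1/9$ and no further. With $k$ times the dimension, the optimum is $\varepsilon_k(1)$, while linear SMI maximization gains nothing in the worst case. These constants concern guarantees that hold with high probability. We have not determined the optimal expected regret of randomized learners, and we make no claim about computational cost.

## A Proof of Theorem 1

We first prove an inequality for pairs of numbers, which is also used in Appendix B.

**Lemma 5.** *Let $a,b,a',b',\theta\in[0,1]$, and put $g:=2\theta a-b$ and $g':=2\theta a'-b'$.*

*(a) If $b'>8/9$, then $g'\le2\theta-1+1/9$.*

*(b) If $0<b\le8/9$, $\theta a\le b$, $b'>0$, and $\varphi(a',b')\le\varphi(a,b)$, then $g'\le\max\{g,0\}+1/9$.*

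*Proof.* Part (a) follows from $a'\le1$.

For (b), let $z:=\sqrt{1+9b}-1\in(0,2]$, define $z'$ likewise, and put $p:=18\theta\varphi(a,b)-2$. Since $9b=z(z+2)$, $a=\varphi(a,b)z$, and $a'\le\varphi(a,b)z'$, we have

$$9g=z(p-z),\qquad 9g'\le z'(p-z').$$

The condition $\theta a\le b$ becomes $p\le2z+2$. If $z'\ge z$, then

$$9(g'-g)\le(z'-z)(p-z-z')\le(z'-z)\big(2-(z'-z)\big)\le1.$$

If $z'<z$, then $(z'/z)g\le\max\{g,0\}$ and

$$9\big(g'-(z'/z)g\big)\le z'(z-z')\le z^2/4\le1.\qquad\square$$

*Proof of Theorem 1.* Let $S'=v'^{-1}(T')$ have masses $a'=P(S')$, $b'=U(S')$ and gain $g'$. By Eq. (1), it suffices to show $g'\le\theta-R(v)+1/9$.

The constant classifiers give $\theta-R(v)\ge\max\{0,2\theta-1\}$. This settles the case $a'=0$ and, by Lemma 5(a), the case $b'>8/9$.

Otherwise $0<\theta a'\le b'\le8/9$, so $\Phi(v)\ge\varphi(a',b')>0$. For $\xi\in(0,1)$, choose $S=v^{-1}(T)$ with $0<U(S)\le8/9$ and $\varphi(P(S),U(S))\ge\varphi((1-\xi)a',b')$. Lemma 5(b) gives $g'-2\xi\le\theta-R(v)+1/9$. Let $\xi\to0$. $\square$

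## B Proof of Theorem 2

The idea is that if $k$ classifiers do not suffice, then $k+1$ classifiers are each indispensable. The constraint $\theta P\le U$ leaves no room for such a configuration. Write $\varepsilon:=\varepsilon_k(\bar\theta)$.

**Lemma 6.** *Let $\mathcal Z\subset[0,1]^2$ be finite and nonempty. Suppose that $0\le\kappa\le\bar\theta$ and $\kappa a\le b$ for all $(a,b)\in\mathcal Z$. For $z=(a,b)$ put $g_z(t):=2ta-b$, and let $G:=\max_{z\in\mathcal Z}g_z$. Then there are $z_1,\dots,z_k\in\mathcal Z$ with*

$$G(t)\le\max\{0,\,2t-1,\,g_{z_1}(t),\dots,g_{z_k}(t)\}+\varepsilon\qquad\text{for all }t\in[0,\kappa].$$

*Proof.* Keep only the points $z$ that attain $G$ at some $t_z\in[0,\kappa]$. Their first coordinates are distinct, and we list them in increasing order of this coordinate. For consecutive points $z,z'$, the increasing affine function $g_{z'}-g_z$ has its zero in $[t_z,t_{z'}]$. These zeros are therefore nondecreasing along the list. Hence, for fixed $t$, the values $g_z(t)$ are unimodal along the list, and

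$$I(t):=\{z:g_z(t)\ge G(t)-\varepsilon\}$$

is a nonempty interval of it.

Call $t\in[0,\kappa]$ *hard* if $G(t)>\max\{0,2t-1\}+\varepsilon$. We need $k$ points that meet $I(t)$ for every hard $t$. Repeatedly take, among the intervals not yet met, one whose right endpoint is leftmost, and select that endpoint. The intervals taken are pairwise disjoint. So if the lemma fails, there are hard $t_0,\dots,t_k$ whose intervals are disjoint and ordered from left to right.

Let $(a_i,b_i)$ attain $G(t_i)$, put $(a_{-1},b_{-1}):=(0,0)$, and denote the corresponding lines by $g_i$. Then $0<a_0<\dots<a_k\le1$ and

$$g_i(t_i)>g_j(t_i)+\varepsilon\qquad(0\le i\le k,\ -1\le j\le k,\ j\ne i).$$

For $0\le i\le k$, put $d_i:=a_i-a_{i-1}$ and $\mu_i:=(b_i-b_{i-1})/d_i$, so that $g_i(t)-g_{i-1}(t)=d_i(2t-\mu_i)$. Taking $j=i\pm1$ yields

$$2t_i>\mu_i+\varepsilon/d_i\quad(i\le k),\qquad \mu_{i+1}>2t_i+\varepsilon/d_{i+1}\quad(i<k).$$

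Set $\mu_{k+1}:=2t_k$ and $L_i:=\mu_{i+1}-\mu_i$. Then $L_i>\varepsilon\ell_i$, where

$$\ell_i:=\frac1{d_i}+\frac1{d_{i+1}}\quad(i<k),\qquad \ell_k:=\frac1{d_k}.\tag{5}$$

Since $t_k\le\kappa\le b_0/a_0=\mu_0$, we also have

$$\sum_{i=0}^kL_i=2t_k-\mu_0\le\kappa\le\mu_0.\tag{6}$$

Suppose that $\bar\theta\le1/2$. The Cauchy–Schwarz inequality and $\sum_id_i\le1$ give

$$\bar\theta\ge\sum_{i=0}^kL_i>\varepsilon\Big(\frac1{d_0}+\sum_{i=1}^k\frac2{d_i}\Big)\ge\varepsilon(1+\sqrt2\,k)^2,$$

contradicting Eq. (3).

Suppose that $\bar\theta=1$. Summation by parts gives

$$b_k+\mu_{k+1}(1-a_k)=\mu_0+\sum_{i=0}^kL_i(1-a_i).\tag{7}$$

The left side is less than $1-\varepsilon$ because $t_k$ is hard. By Eq. (6), the right side is at least $\sum_iL_ix_i$, where $x_i:=2-a_i$. Therefore

$$\frac1\varepsilon>1+\sum_{i=0}^k\ell_ix_i=\frac2{2-x_0}+\sum_{i=1}^k\frac{x_{i-1}+x_i}{x_{i-1}-x_i}.\tag{8}$$

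The $i$-th term of the last sum is $\coth(u_i/2)$ with $u_i:=\log(x_{i-1}/x_i)>0$. Also $\sum_iu_i\le\log x_0$, since $x_k\ge1$. As $\coth$ is convex and decreasing on $(0,\infty)$, the sum is at least $k(q+1)/(q-1)$, where $q:=x_0^{1/k}\in(1,2^{1/k})$. This again contradicts Eq. (3). $\square$

*Proof of Theorem 2.* On the event (4), both $P(S)-a_S$ and $b_S-U(S)$ lie in $[0,2\Delta]$ for all $S\in\mathcal H$. Thus $\theta a_S\le b_S$, which gives $\theta\le\hat\kappa$. Moreover, the true gain of $S$ lies in $[g_S(\theta),g_S(\theta)+6\Delta]$.

By Lemma 6 with $\kappa=\hat\kappa$, the minimum in Step 3 is at most $\varepsilon$. Each $S_i$ is determined by $\hat v$, so

$$R(\hat v)\le\theta-\max\{0,2\theta-1,g_{S_1}(\theta),\dots,g_{S_k}(\theta)\}\le\theta-\max_Sg_S(\theta)+\varepsilon\le R(\mathcal H)+6\Delta+\varepsilon.$$

For the rule based on $\varphi$, note that every $b_S$ is positive. The middle inequality, with $\varepsilon=1/9$, then follows from Lemma 5. $\square$

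## C Proof of Theorem 3

We store binary features in separate blocks of coordinates, in such a way that every linear map of deficient rank erases one of them. Hiding information in rapid oscillations of a Gaussian density is in the spirit of Diakonikolas et al. (2017).

Fix $k+1$ disjoint nonempty blocks of coordinates, and write $x_{[i]}$ for the part of $x$ in block $i\in\{0,\dots,k\}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For $N\ge1$, put $\omega_i(x):=\operatorname{sign}\cos(N\|x_{[i]}\|^2)$. For $z\in\{\pm1\}^{k+1}$, let $\gamma_z$ be $\gamma$ conditioned on $\omega_i(x)=z_i$ for all $i$.

Say that a linear map $W$ *misses* block $i$ if its kernel contains a unit vector $u$ with $\|u_{[i]}\|^2\ge1/(k+1)$. If the rank of $W$ is less than the total size of the blocks, then its kernel contains a unit vector supported on them. So $W$ misses some block.

**Lemma 7.** *There are numbers $\tau_N\to0$ with the following property. If $W$ misses block $i$, and $z,z'$ differ only in coordinate $i$, then the images of $\gamma_z$ and $\gamma_{z'}$ under $W$ are within $\tau_N$ in total variation.*

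*Proof.* All expectations are under $\gamma$. Since $\|x_{[j]}\|^2$ has a density, the Riemann–Lebesgue lemma shows that $N\|x_{[j]}\|^2$ modulo $2\pi$ converges weakly to the uniform law. In particular, $\mathbb E\omega_j\to0$.

The density of $\gamma_z$ with respect to $\gamma$ is $\prod_j(1+z_j\omega_j)/(1+z_j\mathbb E\omega_j)$. It is thus enough to prove that, uniformly in $W$,

$$\mathbb E\big|\mathbb E[F\mid Wx]\big|\to0,\qquad F:=\omega_i\prod_{j\ne i}(1+z_j\omega_j).$$

Replace $\operatorname{sign}\cos$ by one of its Fejér means. This is a trigonometric polynomial that is bounded by $1$ and has no constant term. Its distance from $\operatorname{sign}\cos$ is bounded and continuous almost everywhere. So, by the weak convergence above, the limit superior of the resulting $L^1$ error in $F$ is arbitrarily small when the degree is large.

The new function is a fixed finite combination of terms $\exp(\sqrt{-1}\,Nx^\top Ax)$, where $x^\top Ax=\sum_jn_j\|x_{[j]}\|^2$ with integers $n_j$ and $n_i\ne0$. It remains to treat one such term.

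Take $u$ as in the definition of missing, so that $\|Au\|^2\ge1/(k+1)$. Write $x=w+tu$ with $w\perp u$. Then $Wx$ is a function of $w$. If $t'$ is an independent copy of $t$,

$$\mathbb E\Big|\mathbb E\big[e^{\sqrt{-1}Nx^\top Ax}\,\big|\,w\big]\Big|^2=\mathbb E\,e^{\sqrt{-1}N(t-t')B},\qquad B:=2u^\top Aw+(t+t')\,u^\top Au.$$

The variables $t-t'$ and $B$ are independent centered Gaussians. Their variances are $2$ and

$$\sigma^2=4\|Au\|^2-2(u^\top Au)^2\ge2\|Au\|^2.$$

The last expectation therefore equals $(1+2N^2\sigma^2)^{-1/2}\le(1+4N^2/(k+1))^{-1/2}$. This bound does not depend on $W$, and Jensen's inequality completes the proof. $\square$

We use the lemma as follows. Let $(y,Z)$ have any law, and draw $x\sim\gamma_Z$. Suppose that $W$ misses block $i$. Resetting $Z_i$ to $+1$ before drawing $x$ changes the law of $(y,Wx)$ by at most $\tau_N$. After this change, $Wx$ is a randomized function of $Z_{-i}:=(Z_j)_{j\ne i}$. Both $R$ and $Q$ are minimal expectations of losses with values in $[0,1]$, so

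$$R(W)\ge R(Z_{-i})-\tau_N,\qquad Q(W)\ge Q(Z_{-i})-\tau_N.\tag{9}$$

*Proof of Theorem 3.* Write $\varepsilon:=\varepsilon_k(\bar\theta)$.

**A discrete problem.** We turn the inequalities of Lemma 6 into equalities. If $\bar\theta=1$, take the minimizing $q$ in Eq. (3), and put $a_i:=2-q^{k-i}$ and $d_i:=a_i-a_{i-1}$ for $0\le i\le k$, with $a_{-1}:=0$. If $\bar\theta\le1/2$, put $d_0:=1/(1+\sqrt2\,k)$ and $d_1=\dots=d_k:=\sqrt2\,d_0$. In both cases $\sum_id_i=1$. With $\ell_i$ from Eq. (5), define

$$\kappa=\mu_0:=\varepsilon\sum_{i=0}^k\ell_i,\qquad\mu_{i+1}:=\mu_i+\varepsilon\ell_i,\qquad b_k:=\sum_{i=0}^k\mu_id_i.$$

Then $\mu_{k+1}=2\kappa$.

If $\bar\theta=1$, Eq. (7) and the identity in Eq. (8) give $b_k=\varepsilon\sum_i\ell_i(2-a_i)=1-\varepsilon$, and so $\kappa\le b_k<1$. If $\bar\theta\le1/2$, then $\kappa=\bar\theta$ and $b_k\le\mu_k=2\kappa-\varepsilon/d_k\le1-\varepsilon$.

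Define two laws for $J\in\{0,\dots,k+1\}$ by

$$P(j)=d_j,\quad U(j)=\mu_jd_j\quad(j\le k),\qquad P(k+1)=0,\quad U(k+1)=1-b_k\ge\varepsilon.$$

They satisfy $\kappa P\le U$. Hence each of

$$\theta_i:=\tfrac12(\mu_i+\varepsilon/d_i)\le\kappa\qquad(i=0,\dots,k)$$

is a compatible class-prior.

Under $\theta_i$, the gain of the point $j$ is positive for $j\le i$ and negative for $j>i$. It equals $\varepsilon$ at $j=i$ and is at most $-\varepsilon$ at $j=i+1$. Let $Z_j:=+1$ if $J\le j$, and $Z_j:=-1$ otherwise. Then $Z_i$ is a Bayes classifier under $\theta_i$; call its error $R_i^*$. The vector $Z_{-i}$ determines $J$, except that it merges the points $i$ and $i+1$. The merged point has nonpositive gain, so

$$R(Z_{-i})=R_i^*+\varepsilon\qquad\text{under }\theta_i.\tag{10}$$

**Embedding.** Take $k+1$ blocks of size $m$, choose $N$ with $\tau_N\le\xi/8$, and draw $x\sim\gamma_Z$. From now on, $P$ and $U$ denote the resulting laws of $x$. They do not depend on $i$.

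Choose $r$ with $U(\|x\|>r)\le\xi/8$, and set

$$T:=\{w\in\mathbb R^m:\ \cos(N\|w\|^2)\ge0,\ \|w\|\le r\}.$$

This is a finite union of spherical shells. Each member of $\mathcal H$ is thus a Boolean combination of a fixed number of quadratic inequalities, and $\mathcal H$ has finite VC dimension.

The classifier $\{x:x_{[i]}\in T\}$ agrees with $Z_i$ outside a set of $U$-mass at most $\xi/8$. So $R(\mathcal H)\le R_i^*+\xi/8$ under $\theta_i$. By Eqs. (9) and (10), every $W$ that misses block $i$ has regret at least $\varepsilon-\xi/4$ under $\theta_i$.

Run the learner on samples from $(P,U)$. Its output always misses some block. Hence there is an index $i$ such that it misses block $i$ with probability at least $1/(k+1)$. Fix this $i$.

**Adding an anchor point.** Let $\alpha:=\xi/(8(n_{\mathrm P}+n_{\mathrm U}))$, and let $\delta_0$ be the point mass at the origin. Put

$$P':=(1-\alpha)P+\alpha\delta_0,\qquad U':=(1-\theta_i\alpha)U+\theta_i\alpha\delta_0.$$

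Then $\theta_iP'\le U'$, with equality at the origin. So $(P',U',\theta_i)$ is a problem with an anchor point.

Passing to this problem changes the law of the samples by at most $\xi/8$ in total variation. By Eq. (1), it changes every $R(S)$ by at most $3\alpha$, and hence every regret by at most $6\alpha\le3\xi/8$. The regret is therefore at least $\varepsilon-\xi$ with probability at least $1/(k+1)-\xi$. $\square$

## D Proof of Theorem 4

*Proof.* (i) Let $e:=\min\{\eta_v,1-\eta_v\}\le1/2$. Then $R(v)=\mathbb E_Ue$ and $Q(v)=\mathbb E_U[e(1-e)]$. Hence $R(v)/2\le Q(v)\le R(v)(1-R(v))$, and likewise for $v'$. By Eq. (2), $Q(v)\le Q(v')$, so

$$R(v)\le2R(v')\big(1-R(v')\big)\le R(v')+1/8.$$

(ii) Let $\theta:=2\rho(1-\rho)$, which lies in $(\rho,1/2)$. Take binary features $Z_0,Z_1$ that are conditionally independent given $y$, with posteriors

$$\Pr(y=+1\mid Z_0=+1)=1-\rho,\qquad\Pr(y=+1\mid Z_0=-1)=\rho,$$

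$$\Pr(y=+1\mid Z_1=+1)=\tfrac12+\beta,\qquad\Pr(y=+1\mid Z_1=-1)=0.$$

Such features exist because $\theta$ lies between the two posterior values in each case. Direct calculation gives

$$Q(Z_0)=\frac\theta2,\quad R(Z_0)=\rho,\qquad Q(Z_1)=\frac\theta2-\theta\beta,\quad R(Z_1)=\theta\,\frac{1-2\beta}{1+2\beta}.$$

Choose $\beta\in(0,1/2)$ so that $R(Z_1)\ge\theta-\xi/3$.

Use Lemma 7 with two blocks, where block $0$ has size $m$ and block $1$ has size $m'$. Choose $N$ with $\tau_N\le\min\{\xi,\theta\beta\}/3$, and draw $x\sim\gamma_Z$. Defining $T$ as in Appendix C with a large enough radius gives $R(\mathcal H)\le\rho+\xi/3$.

The projection onto block $1$ determines $Z_1$, so the infimum of $Q$ over linear maps into $\mathbb R^{m'}$ is at most $\theta/2-\theta\beta$. Put $c:=\beta/(6(1-\theta))$. By Eq. (2), any $W$ whose SMI is within $c$ of the supremum has

$$Q(W)\le\theta/2-2\theta\beta/3.$$

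If $W$ missed block $1$, Eq. (9) would give $Q(W)\ge\theta/2-\theta\beta/3$, a contradiction. Since its rank is less than $m+m'$, the map $W$ must miss block $0$. Eq. (9) now yields

$$R(W)\ge R(Z_1)-\xi/3\ge\theta-2\xi/3\ge R(\mathcal H)+(\theta-\rho)-\xi.$$

Finally, $\theta-\rho=\rho(1-2\rho)$. $\square$
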